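# Correlated Hidden Units and the Storage Capacity of Wide Committee Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica theory predicts that a fully connected committee machine with $K$ sign units stores about $\frac{16}{\pi-2}\sqrt{\ln K}$ random patterns per weight, using weakly anti-correlated weight vectors. This article determines rigorously how much can be gained from correlations. The inputs are Gaussian, and any two weight vectors must enclose an angle whose sine is at least $\theta$. No symmetry is assumed. When first the input dimension and then $K$ tend to infinity, the capacity per weight stays bounded for every fixed $\theta>0$, and it equals $(1+o(1))\log_2(1/\theta)$ as $\theta\to0$. This value is attained by a committee of two opposed parties. Thus the capacity of the unrestricted machine does diverge with $K$, but that of orthogonal or weakly anti-correlated machines does not.

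## 1 Committees with correlated hidden units

A fully connected committee machine (CM) has an odd number $K$ of unit weight vectors $J_k\in\mathbb R^N$ and computes
$$\sigma_J(\xi)=\operatorname{sgn}\sum_{k=1}^K\operatorname{sgn}(J_k^T\xi).$$
The training set consists of $P=\lfloor\alpha KN\rfloor$ independent inputs $\xi^\mu\sim\mathcal N(0,1_N)$ with independent fair labels $\tau^\mu=\pm1$. It is *stored* if for every $\mu$ a majority of the fields $\tau^\mu J_k^T\xi^\mu$ is positive. Replacing $\xi^\mu$ by $\tau^\mu\xi^\mu$, we take all labels to be $1$.

The counting argument of Mitchison and Durbin [1] bounds the critical value of $\alpha$ by $O(\ln K)$. Baum's construction for threshold networks [2] stores a constant number of patterns per weight. Using replicas, Monasson and Zecchina [3] found the capacity $\frac{16}{\pi}\sqrt{\ln K}$ for the tree architecture. For the CM, Urbanczik [4, 5] obtained $\frac{16}{\pi-2}\sqrt{\ln K}$ as an upper bound and argued that it is tight; see also [6]. His calculation assumes site symmetry, so that all overlaps $J_k^TJ_l$ are equal. It attributes the gain over the tree to overlaps close to $-1/K$, and predicts the value of the tree for orthogonal weight vectors.

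Nishiyama and Ohzeki [7] found the same anti-correlation, with a finite capacity, in a replica calculation for weakly differentiable activations, which excludes the sign function. On the rigorous side, Stojnic [8] bounds the capacity of the tree at fixed $K$. Montanari and Zhou [9] prove a bound independent of the width for two layer networks with a positive margin, but it degenerates as the margin vanishes.

To ask how far correlations can raise the capacity, we drop site symmetry and limit only their strength. Call a CM, or its overlap matrix, *$\theta$-separated* if
$$1-(J_k^TJ_l)^2\ge\theta^2\qquad(k\ne l).$$
Let $p_N$ be the probability that some $\theta$-separated CM stores the training set. Let $\alpha_-(K,\theta)$ be the supremum of the $\alpha\ge0$ for which $p_N\to1$ as $N\to\infty$, and $\alpha_+(K,\theta)$ the infimum of those for which $p_N\to0$.

**Theorem.** *There are an absolute constant $C$ and a finite function $A(\theta)$, with $A(\theta)/\log_2(1/\theta)\to1$ as $\theta\to0$, such that for all $0<\theta\le1$, with $K$ running through the odd numbers,*
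$$\log_2\frac1\theta-C\;\le\;\liminf_{K\to\infty}\alpha_-(K,\theta)\;\le\;\limsup_{K\to\infty}\alpha_+(K,\theta)\;\le\;A(\theta).$$

The quantity $\log_2(1/\theta)$ is the largest mutual information, in bits, that the constraint allows between the fields of two hidden units.

Taking $\theta=1/2$ shows that one constant bounds the capacity of wide orthogonal machines and of wide machines with overlaps $O(1/K)$. So the two $\sqrt{\ln K}$ laws for the CM are not attained in the states for which they were derived. Letting $\theta\to0$ shows that the unrestricted capacity nevertheless diverges. At a large fixed load $\alpha$, a sufficiently wide machine can typically store the training set only if two of its weight vectors are parallel or antiparallel to within an angle $2^{-(1-o(1))\alpha}$, and this exponent is optimal.

Section 2 proves the lower bound, and Sections 3 and 4 the upper bound. We write $\varphi$ for the standard Gaussian density and $H(x)=\int_x^\infty\varphi$. The symbol $\lesssim$ hides an absolute constant, and $\preceq$ is the order of symmetric matrices.

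## 2 A committee with two parties

It is noted in [5] that a wide CM whose weight vectors share a component $w_0$ degenerates into a perceptron. We let half of the units follow $w_0$ and half follow $-w_0$. Then the party votes cancel and the rare dissenters decide. Who dissents depends very sensitively on the weights, and this produces the large capacity.

Assume $\theta\le1/2$ and write $K=2M+1$. Put $\chi_k=1$ for $k\le M$ and $\chi_k=-1$ for $M<k\le2M$. Let $\mathcal V\subset\mathbb R^{2M}$ consist of the vectors whose coordinates sum to zero within each party, and let $\Pi$ be the projection onto $\mathcal V$. Fix a unit vector $w_0\in\mathbb R^N$. For a linear isometry $U:\mathcal V\to w_0^\perp$ set
$$J_k=\chi_k\sqrt{1-\theta^2}\,w_0+\theta\sqrt{\tfrac{M}{M-1}}\;U\Pi e_k\qquad(k\le2M), \tag{1}$$
and choose $J_K$ orthogonal to these vectors. All overlaps are at most $1-\theta^2$ in modulus, so the machine is $\theta$-separated with strict inequality.

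For an input $\xi$, the first $2M$ fields are $\theta(\chi_kb+X_k)$, where
$$b=\theta^{-1}\sqrt{1-\theta^2}\,w_0^T\xi,\qquad X=\sqrt{\tfrac{M}{M-1}}\;x,\qquad x=U^T\xi .$$
Here $x$ is standard Gaussian on $\mathcal V$ and independent of $b$. Let $\Omega_b$ be the set of $x$ for which at least $M+1$ of the numbers $\chi_kb+X_k$ exceed $M^{-2}$.

### 2.1 The second moment

We use a weighted second moment, in the manner of [10] and, for Gaussian projections, [9]. For each pattern we shall choose a probability density $F_\mu$, relative to the Gaussian measure, which is supported on $\Omega_{b^\mu}$. It depends only on $b^\mu$ and on independent auxiliary randomness, and we condition on both. Then
$$\mathcal Z=\int dU\prod_\mu F_\mu(U^T\xi^\mu),$$
with $dU$ the uniform distribution, has mean $1$. If $\mathcal Z>0$ the training set is stored.

Regard functions on $\mathcal V$ as functions of a standard Gaussian $Z\in\mathbb R^{2M}$ by setting $x=\Pi Z$. For an operator $0\preceq Q\preceq1$ on $\mathcal V$, extended by zero, define
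$$\Gamma f(z)=\mathbb E f\big(Q^{1/2}z+(1-Q)^{1/2}Z\big),\qquad \|f\|_Q^2=\operatorname{Var}\Gamma f=\sum_{j\ge1}\langle f_j,Q^{\otimes j}f_j\rangle .$$
The $f_j$ are the symmetric tensors of Hermite coefficients, normalized by $\sum_j|f_j|^2=\|f\|^2=\mathbb Ef^2$. The energy term of a pattern is $\mathcal G_\mu(Q)=\ln(1+\|F_\mu\|_Q^2)$. We abbreviate $\varrho=\operatorname{tr}Q^2/2M$.

The overlap $O=U^TU'$ of two replicas is a square corner of a random orthogonal matrix, with density proportional to $\det(1-O^TO)^{N/2-2M+1}$. The singular value decomposition and the Cauchy–Schwarz inequality give
$$\mathbb E\mathcal Z^2\le\mathbb E_O\exp\tfrac12\sum_\mu\Big[\mathcal G_\mu\big(\sqrt{O^TO}\big)+\mathcal G_\mu\big(\sqrt{OO^T}\big)\Big]. \tag{2}$$

The basic estimate is that every $f$ invariant under permutations within the parties satisfies
$$\|f\|_Q^2\lesssim\varrho\,\|f\|^2 . \tag{3}$$
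Indeed, $f_1$ is orthogonal to $\mathcal V$ and does not contribute. For $j\ge2$, the inequality of the arithmetic and geometric means, applied in an eigenbasis of $Q$, gives
$$\langle f_j,Q^{\otimes j}f_j\rangle\le\operatorname{tr}(Q^jD_j), \tag{4}$$
where $D_j$ arises by contracting $j-1$ indices of $f_j$ with a second copy of $f_j$. The matrix $D_j$ is positive semidefinite, has trace $|f_j|^2$ and commutes with the permutations. On the sum-zero vectors of each party it is therefore a scalar, at most $|f_j|^2/(M-1)$. This proves (3).

### 2.2 Ordinary patterns

Call a pattern *ordinary* if $MH(|b|)>\ln M$. For such a pattern let $F$ be the normalized indicator of $\Omega_b$.

Remove the constant and linear Hermite components from $z\mapsto\operatorname{sgn}(b+z)$. The remainder has variance $4[H(b)H(-b)-\varphi(b)^2]\asymp H(|b|)$. Let $g$ be this remainder scaled to unit variance, with Hermite coefficients $\hat g_j$, and put
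$$q^{\rm e}_b(q)=\sum_{j\ge2}\hat g_j^2q^j,\qquad \mathcal S_g(Z)=(2M)^{-1/2}\sum_k\chi_kg(\chi_kZ_k).$$
Since $\sum\chi_k=\sum X_k=0$, the total vote of the two parties is a positive multiple of $\mathcal S_g(X)$.

We first replace $X$ by $Z$. By Rice's formula, $b+X_1$ and $b+Z_1$ differ in sign with probability $\lesssim\varphi(b)/\sqrt M$. Coordinates with different indices have correlation $O(1/M)$, and $g$ has no linear component, so each such pair contributes a covariance $O(M^{-2})$. Hence
$$\|\mathcal S_g(X)-\mathcal S_g(Z)\|^2\lesssim(1+|b|)/\sqrt M .$$
Ordinary patterns have $b^2\le2\ln M$, and the Berry–Esseen error for $\mathcal S_g(Z)$ is $\lesssim(MH(|b|))^{-1/2}$. The margin $M^{-2}$ matters only with probability $O(1/M)$. So, uniformly over ordinary $b$ as $M\to\infty$,
$$\|F-1-\operatorname{sgn}\mathcal S_g(Z)\|\to0 . \tag{5}$$
In particular $\mathcal G(Q)\lesssim\varrho$ by (3).

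For fixed $b$ we now sharpen this to
$$\mathcal G(Q)\le\frac{\ln2}{2M}\operatorname{tr}q^{\rm e}_b(Q)+o(1)\,\varrho\qquad(M\to\infty), \tag{6}$$
uniformly in $Q$. Let $u=\mathcal S_{g'}(Z)$, where $g'$ is a truncation of the Hermite series of $g$, rescaled to unit variance. The tensors of $u$ are multiples of $(2M)^{-1/2}\sum_k\pm e_k^{\otimes j}$ with $j\ge2$, so their matrices $D_j$ are multiples of the identity. Given $\eta>0$, a long enough truncation and (4) yield
$$r:=\|\Gamma u\|^2\le\min\Big(\varrho,\ \frac{1+\eta}{2M}\operatorname{tr}q_b^{\rm e}(Q)\Big).$$

Split the indices of a tensor of $u$ into two nonempty sets. The resulting matrix has operator norm $O(M^{-1/2})$, and the same is true for $\Gamma u$. As in the fourth moment theorem [11], this makes partial contractions negligible. Writing $\diamond$ for the Wick product, the product and pairing formulas [12] give, for fixed $i,i'\ge1$,
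$$u\cdot u^{\diamond i}=u^{\diamond(i+1)}+i\,u^{\diamond(i-1)}+O(M^{-1/2})\quad\text{in }L^2,$$
$$\mathbb E\big[(\Gamma u)^{\diamond i}(\Gamma u)^{\diamond i'}\big]=\delta_{ii'}\,i!\,r^i+O(M^{-1/2}r).$$
To see this, note that the displayed terms come from diagrams in which any two joined tensors are joined completely. In every other diagram, some tensor shares a nonempty proper subset of its indices with another one. Bound that tensor by the operator norm and all the others by their Euclidean norms. In the second formula there are at least two others, each of norm $O(\sqrt r)$.

The first formula is the Hermite recursion, so $\mathrm{He}_i(u)-u^{\diamond i}\to0$ in $L^2$. Let $\beta_i$ be the Hermite coefficients of sgn, for which $\sum\beta_i^2r^i=\frac2\pi\arcsin r$. Use (5) and the central limit theorem for $u$, with convergence of moments. For long enough truncations, the finite sum $\tilde F=\sum_i\beta_iu^{\diamond i}/\sqrt{i!}$ then satisfies $\|F-1-\tilde F\|\le\eta$ for large $M$.

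Since $\Gamma$ respects Wick products, the second formula evaluates $\|\tilde F\|_Q$. Applying (3) to $F-1-\tilde F$, we obtain
$$\|F\|_Q^2\le\tfrac2\pi\arcsin r+O(\eta)\varrho .$$
Finally, for $0\le r\le1$,
$$\tfrac2\pi\arcsin r\le\tfrac2\pi r+(1-\tfrac2\pi)r^3\le r\ln2+(1-\ln2)r^3\le2^r-1 .$$
The last step is Jensen's inequality for the nonlinear terms in the series of $2^r$, whose mean exponent is $\ln2/(1-\ln2)<3$. This proves (6).

### 2.3 Extreme patterns

The remaining patterns have $b^2\ge\ln M$ for large $M$. Dissenters may be absent, so we create some. Let $F^\circ$ be the normalized indicator of the event
$$\max_k|X_k|\le2|b|,\qquad\#\{k:|X_k|\ge|b|-M^{-2}\}\le20\ln M .$$
The count has mean at most $5\ln M$, and the first condition fails with probability $O(1/M)$. Hence $F^\circ\le2$.

Put $n=\lfloor20\ln M\rfloor+1$. Choose a vector $v$ with $n$ entries $4|b|$ and $n$ entries $-4|b|$, at random positions in the party with $\chi_kb<0$, and zeros elsewhere. Denote the shift of a density by $\mathcal T_vf(x)=f(x-v)e^{v^Tx-|v|^2/2}$, and set
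$$F=\tfrac12(\mathcal T_v+\mathcal T_{-v})F^\circ .$$
After either shift, $n$ members of this party and at least $M-n+1$ members of the other one have $\chi_kb+X_k>M^{-2}$. So $F$ is supported on $\Omega_b$.

With $a=Q^{1/2}v$ and $f=\Gamma F^\circ$ we have $\Gamma F=\frac12(\mathcal T_a+\mathcal T_{-a})f$ and $0\le f\le2$. For any function $\psi$,
$$\|\mathcal T_a\psi\|^2=\mathbb E\big[\psi(Z)^2e^{a^TZ+|a|^2/2}\big].$$
Thus $\mathcal G(Q)\le\ln4+|a|^2$, which suffices if $|a|\ge1$.

If $|a|<1$, split $f=1+(f-1)$. The first part contributes the variance $\cosh|a|^2-1\lesssim|a|^4$. For the second part we use $|f-1|\le1$ and distinguish whether $\pm a^TZ\le1$. Together with (3), this gives $\|\mathcal T_{\pm a}(f-1)\|^2\lesssim\varrho+|a|^4$. In both cases,
$$\mathcal G(Q)\lesssim\varrho+|a|^4\le\varrho+|v|^2\,v^TQ^2v. \tag{7}$$
Since $|v|^2\lesssim b^4$, the average of (7) over the positions is $\lesssim b^8\varrho$.

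### 2.4 Energy against entropy

Two standard Gaussians with correlation $q\ge0$ both exceed $|b|$ with probability at most
$$H\big(|b|\sqrt{2/(1+q)}\big)\le H(|b|)\,e^{-b^2(1-q)/4}.$$
Hence $q_b^{\rm e}(q)\lesssim e^{-b^2(1-q)/4}$. The density of $b$ is $\lesssim\theta$, and $q_b^{\rm e}(q)/q^2$ increases to $1$ on $(0,1]$. So for an absolute constant $C_1\ge2$,
$$\mathbb E_b\,q_b^{\rm e}(q)\le q^2\min\big(1,\ C_1\theta/\sqrt{1-q^2}\big).$$
The function $s\ln(1/s)/(1-s^2)$ increases on $(0,1)$. Comparing $s=\sqrt{1-q^2}$ with $C_1\theta$, which we may assume to be less than $1$, yields
$$\ln\frac1{C_1\theta}\;\mathbb E_b\,q_b^{\rm e}(q)\le-\tfrac12\ln(1-q^2). \tag{8}$$

Now fix $\alpha<\log_2(1/C_1\theta)$. By dominated convergence, the error in (6) and the contribution (7) of the extreme patterns average to $o(1)\varrho$ as $M\to\infty$.

At fixed $M$, the law of large numbers applies to these bounds uniformly in $Q$, with error $o(1)\varrho$ as $N\to\infty$. Indeed, it is needed only for scalar prefactors, for the matrix $|v|^2vv^T$, and for the probability vector $(\hat g_j^2)_j$ in $\ell^1$. By (8) there is thus an $\eta>0$ such that, for every large $M$ and with probability tending to $1$,
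$$\sum_\mu\mathcal G_\mu(Q)\le-(1-\eta)\frac N2\ln\det(1-Q^2)\quad\text{for all }Q.$$
Then Laplace's method shows that (2) is bounded in $N$. So with probability bounded away from zero, some machine (1) has $M+1$ fields above $\theta M^{-2}$ on every pattern.

By Gaussian concentration, a training set is with probability tending to $1$ within Euclidean distance $\ln N$ of such a good one. Take the machine of the good set. Only $O(\ln^2N)$ patterns have moved by more than half the margin, and no field has changed by more than $\ln N$. Add to every $J_k$ the sum of these patterns multiplied by $2N^{-1}\ln N$.

With probability tending to $1$, we have $N^{-1}{\xi^\mu}^T\xi^{\mu'}=\delta_{\mu\mu'}+O(\sqrt{\ln N/N})$ for all pairs. So the correction raises the affected fields by $(2+o(1))\ln N$, and changes all other fields and all overlaps by $o(1)$. After normalization the machine is $\theta$-separated and stores the training set. This proves the lower bound with $C=\log_2C_1$.

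## 3 The fields of a stored training set

For the upper bound we show that the output of a CM is nearly determined by noisy versions of its fields, and that these carry little information.

Let $G$ be an overlap matrix and $\gamma=\mathcal N(0,G)$ the law of the fields $h\in\mathbb R^K$ of a fresh input. Write $S=\sum_k\operatorname{sgn}h_k$, with $\operatorname{sgn}0=1$.

An *observation* $Y$ with precisions $t=\operatorname{diag}(t_k)$ consists of the $h_k$ perturbed by independent Gaussian noise of variance $1/t_k$. By sufficiency, several independent observations are equivalent to one with the summed precisions. The information of $Y$ is
$$I(Y)=\tfrac12\ln\det(1+tG).$$
Under $\gamma$ we may write
$$h_k=d_k(b_k+X_k). \tag{9}$$
Here $d_k>0$ is the conditional standard deviation given $Y$, and $d_kb_k$ is the conditional mean. The Gaussian vector $X$ is independent of $Y$, with unit variances and correlation matrix $R$. When $h$ has another law, $d_k$, $R$ and the functions $b_k(Y)$ keep the meaning they have under $\gamma$.

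### 3.1 An information bound

Suppose $p_N$ does not tend to zero. We claim that there are a $\theta$-separated $G$ and a law $\nu$ of $h$ with $\nu(S\ge1)=1$ such that, for every observation with positive precisions, the relative entropy satisfies
$$D(\nu_Y\|\gamma_Y)\le\frac{I(Y)}{\alpha K}. \tag{10}$$
This is a variant of the outer bound in [9] which takes $G$ into account. The proof is the change of measure familiar from PAC-Bayesian bounds.

For a compactly supported continuous $f$ and an $N\times K$ matrix $\tilde J$, put
$$\Phi(\tilde J)=\sum_\mu f(\tilde J^T\xi^\mu)-P\ln\mathbb E_\xi e^{f(\tilde J^T\xi)}.$$
For positive definite $\Sigma$, let $\tilde J$ have independent $\mathcal N(0,\Sigma/N)$ rows under $\pi_\Sigma$. Then $\int e^\Phi d\pi_\Sigma$ has mean $1$.

Place the training sets for all $N$ on one probability space. Almost surely this integral is eventually at most $N^2$, for each $(f,\Sigma)$ in a countable dense set. Almost surely also $\max_\mu\big||\xi^\mu|^2/N-1\big|\to0$ and $\|\sum_\mu\xi^\mu{\xi^\mu}^T\|=O(N)$. With positive probability, infinitely many of the training sets are stored. Fix a realization with all these properties.

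Along a subsequence of the storing machines, $J^TJ$ converges to some $G$. The empirical laws of the $J^T\xi^\mu$ have bounded second moments, so we may assume that they converge to some $\nu$. The set $\{S\ge1\}$ is closed and therefore carries $\nu$.

Let $\tilde J_k$ be $J_k$ plus independent Gaussian noise of variance $1/(Nt_k)$ per coordinate. Jensen's inequality bounds the mean of $\Phi(\tilde J)$ by $2\ln N$ plus the relative entropy of this law with respect to $\pi_\Sigma$. The latter is
$$\tfrac N2\big[\operatorname{tr}\Sigma^{-1}(J^TJ+t^{-1})-K+\ln\det(t\Sigma)\big].$$
Divide by $P$, let $N\to\infty$, and then let $\Sigma\to G+t^{-1}$. This gives
$$\mathbb E_\nu f(Y)-\ln\mathbb E_\gamma e^{f(Y)}\le I(Y)/\alpha K,$$
and the supremum over $f$ is (10).

### 3.2 Predicting the vote

We use the following inequality of Chen, Dafnis and Paouris [13]. If $X\sim\mathcal N(0,R)$ has unit variances and $R\preceq\operatorname{diag}(1/\ell_k)$ with $0<\ell_k\le1$, then for nonnegative $f_k$,
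$$\mathbb E\prod_kf_k(X_k)\le\prod_k\big(\mathbb Ef_k(X_k)^{1/\ell_k}\big)^{\ell_k}. \tag{11}$$
Expanding around $f_k=1$ gives, for arbitrary square integrable $f_k$,
$$\operatorname{Var}\sum_kf_k(X_k)\le\sum_k\ell_k^{-1}\operatorname{Var}f_k(X_k). \tag{12}$$

Let $Y$ have positive precisions, let the $\ell_k$ be such numbers for the matrix $R$ of (9), and set
$$V=\sum_k\ell_k^{-4}e^{-b_k^2/4}.$$
Assume $\alpha\ge1$ and $I(Y)\le\alpha K$. We show that for every large $L$ there is a function $\hat S(Y)$ such that, under both $\nu$ and $\gamma$,
$$|S-\hat S|\lesssim L\sqrt V\quad\text{with probability }1-O(1/\ln L). \tag{13}$$
Only (10) will be used, and $\gamma$ satisfies it trivially. So we treat $\nu$.

Take independent Brownian motions $B_k,\tilde B_k$. For $j\ge0$ put
$$h_k^j=h_k+d_kB_k(4^{-j}),\qquad\tilde h_k^j=h_k+d_k\tilde B_k(4^{-j}),$$
and let $h_k^{-1}=b_k$. By Hadamard's inequality, adjoining $h^j$ and $\tilde h^j$ to $Y$ adds at most $\frac K2\ln(1+2\cdot4^j)\le K(j+1)$ to the information. Thus (10) implies, for every event $E$ determined by $Y,h^0,\dots,h^j,\tilde h^j$,
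$$\nu(E)\le\frac{j+3}{\ln(1/\gamma(E))}. \tag{14}$$

Define
$$U_k^j=\operatorname{sgn}h_k^j-\operatorname{sgn}h_k^{j-1},\qquad\tilde U_k^j=\mathbf 1\{\operatorname{sgn}h_k^j\ne\operatorname{sgn}\tilde h_k^j\}.$$
Under $\gamma$ and given $Y$, each of these is nonzero with probability $\lesssim2^{-j}e^{-b_k^2/4}$. For $U_k^0$ this is a Gaussian tail bound. For the others, view $h_k^j/d_k$ as the value at time $1+4^{-j}$ of a Brownian motion started at $b_k$. After a zero in $[1,1+4^{-j}]$, this value lies with probability at least $1/3$ within $2^{-j}$ of zero, on the side opposite to $b_k$. There its density is at most $e^{-b_k^2/4}$.

Put $T=L\sqrt V$. Call all units *frozen* if $V\le1/L$. Otherwise call those with $\ell_k<T^{-1/2}$ frozen and the others *free*. In both cases the sum of $e^{-b_k^2/4}$ over the frozen units is at most $1/L$.

If a frozen unit has $\operatorname{sgn}h_k\ne\operatorname{sgn}b_k$, then $U_k^0\ne0$ with conditional probability at least $1/2$. By (14), such a unit exists only with $\nu$-probability $O(1/\ln L)$.

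It remains to treat the free units, so $T>\sqrt L$. Let $j_*$ be the least $j$ with $2^j\ge T^2$. For $j\le j_*$, the number $\lambda=(2^jL)^{1/8}/T$ is at most $2\ell_k$ for every free $k$. Integrate out the Brownian motions and apply (11) and Jensen's inequality. This gives
$$\ln\mathbb E_\gamma\Big[\exp\Big(\pm\lambda\sum_{k\text{ free}}\big(U_k^j-\mathbb E_\gamma[U_k^j|Y]\big)\Big)\,\Big|\,Y\Big]\lesssim\lambda^22^{-j}V\le1,$$
and likewise for $\tilde U^j_k$.

So the event that $j\le j_*$ and one of these two centered sums exceeds $2^{-j/16}T$ in modulus has $\gamma$-probability $\lesssim\exp(-L^{1/8}2^{j/16})$. By (14), the union of these events over $j$ has $\nu$-probability $O(L^{-1/8})$.

Outside this union, $\sum_{\rm free}\operatorname{sgn}h_k^{j_*}$ is within $O(T)$ of a function of $Y$. Also $\sum_{\rm free}\tilde U_k^{j_*}\le2T$, since its conditional mean under $\gamma$ is $\lesssim L^{-2}$.

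Finally, the $\tilde h_k^{j_*}$ have the signs of the $h_k$ independently, each with probability at least $1/2$. If more than $4T$ free units have $\operatorname{sgn}h_k\ne\operatorname{sgn}h_k^{j_*}$, then $\sum_{\rm free}\tilde U_k^{j_*}>2T$ with conditional probability at least $1/2$. So this event too has probability $O(L^{-1/8})$, and (13) follows.

### 3.3 The upper bound

The prediction (13) determines the output if $|S|$ is much larger than $\sqrt V$. The next section shows that this can be arranged at little cost.

**Proposition.** *Let $\theta$ be sufficiently small, $\epsilon=1/\ln(1/\theta)$, and $K\ge K_0(\theta)$ odd. For every $\theta$-separated $G$ there are an observation $Y$ with positive precisions and numbers $\ell_k\in(0,1]$ with $R\preceq\operatorname{diag}(1/\ell_k)$, such that*
$$I(Y)\le K\big(\ln\tfrac1\theta+14\ln\tfrac1\epsilon+3\big),\qquad\gamma(S^2\le V/\epsilon)\lesssim\epsilon .$$

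Apply this to the matrix $G$ of Section 3.1. We may assume $\alpha\ge\max(1,I(Y)/K)$, since otherwise the desired bound on $\alpha$ already holds. Take $L=\epsilon^{-1/3}$, let $C_2$ be the constant in (13), and consider the event $E=\{\hat S\ge-C_2L\sqrt V\}$, which is determined by $Y$.

As $\theta\to0$ we have $\nu(E)\to1$, because $S\ge1$ under $\nu$. On the other hand, by symmetry and the Proposition,
$$\gamma(E)\le\gamma(S\ge-2C_2L\sqrt V)+o(1)\le\tfrac12+o(1).$$
Hence $D(\nu_Y\|\gamma_Y)\ge\ln2-o(1)$, uniformly in $K\ge K_0(\theta)$, and (10) yields $\alpha\le(1+o(1))\log_2(1/\theta)$. Since $\alpha_+$ is nonincreasing in $\theta$, we also obtain a finite bound for every $\theta$.

## 4 How precisely must the fields be known?

We now prove the Proposition. All probabilities refer to $\gamma$. We set $c=10^{-3}$, and $o(1)$ refers to $K\to\infty$ at fixed $\theta$, uniformly in $G$.

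We first give each unit its own precision. We then show that an observation somewhat coarser than $Y$ leaves many units undecided, and that these hardly interact with the others. Their votes keep $S$ away from zero.

### 4.1 A precision for each hidden unit

Given $\delta\in(0,\infty)^K$ and $s>0$, let $Y_s$ consist of a base observation with all precisions $1$ and a second one with precisions $(s\delta_k)^{-2}$. Put
$$B=\operatorname{diag}(\delta)^{-1}G(1+G)^{-1}\operatorname{diag}(\delta)^{-1},\qquad\mathcal H(s\delta)=\tfrac12\ln\det(1+B/s^2).$$
Then $I(Y_s)\le K+\mathcal H(s\delta)$.

Given $Y_s$, the variables $h_k/(s\delta_k)$ have covariance matrix $\mathsf L=B(s^2+B)^{-1}$. Its diagonal entries $\ell_k(s)\in(0,1]$ decrease in $s$, and $\ell_k(s)=-\partial\mathcal H(s\delta)/\partial\ln\delta_k$. Since $\mathsf L^2\preceq\mathsf L\preceq1$, the quantities in (9) satisfy
$$d_k=s\delta_k\sqrt{\ell_k},\qquad R\preceq\operatorname{diag}(1/\ell_k),\qquad\sum_k\ell_kR_{kl}^2\le1 . \tag{15}$$

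In the spirit of Forster's scaling [14], choose $\delta$ to minimize
$$\int_1^\infty s^{c/2}\,\mathcal H(s\delta)\frac{ds}s+\sum_k\ln\delta_k+K\ln\sum_k\delta_k .$$
A minimum exists. Indeed, the integral is nonnegative and grows at least like $\delta_{\min}^{-c/2}$ as $\delta_{\min}\to0$, while the other terms are at least $K\ln(\delta_{\min}\delta_{\max})$. At the minimum,
$$\int_1^\infty s^{c/2}\ell_k(s)\frac{ds}s=1+\frac{K\delta_k}{\sum_l\delta_l}. \tag{16}$$

This has three consequences.

First, $\mathcal H(\delta)=\int_1^\infty\sum_k\ell_k\,ds/s\le2K$, so $I(Y_s)\le K(3+\ln\frac1s)$ for $s\le1$. The observation of the Proposition is
$$Y=Y_{s_1},\qquad s_1=\epsilon^{14}\theta,$$
with the numbers $\ell_k(s_1)$. It obeys the stated information bound.

Second, the integral in (16) is at least $1$, so there is an $m_k\in\{1,2,4,\dots\}$ with
$$\ell_k(s)\gtrsim m_k^{-c}\quad(s\le m_k),\qquad\text{and hence}\qquad\delta_k\lesssim m_k^{-0.9}\,d_k(m_k)\le m_k^{-0.9}. \tag{17}$$

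Third, $\ell_k(s)\le\min(1,(s\delta_k)^{-2})$ bounds the integral by $O(\delta_k^{-c/2})$. Therefore $\delta_k^{1+c/2}\lesssim K^{-1}\sum_l\delta_l$.

Define the weights $w_k=m_k^{4c}\delta_k$ and their sum $\bar W$. Let $\bar W_m$ be the weight of the group $\mathcal K_m=\{k:m_k=m\}$. A Gaussian integration gives $\mathbb Ee^{-b_k^2/4}\le\sqrt2\,d_k$ for any observation. At $s=s_1$ we have $\ell_k^{-4}d_k\lesssim s_1w_k$, so $\mathbb EV\lesssim s_1\bar W$.

Since $|S|\ge1$, Markov's inequality proves the Proposition if $\bar W\le1$. From now on $\bar W>1$, and the bounds above give
$$w_k\lesssim m_k^{-0.8},\qquad w_k\lesssim\delta_k^{0.99}\lesssim(\bar W/K)^{1/2}\le K^{-1/2}\bar W. \tag{18}$$

### 4.2 The local density of hyperplanes

The number of small fields can vary enormously over input space, as it does in Section 2. To capture this we condition on a very weak observation, a standard way of removing correlations (see [15]).

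Put $\kappa=\exp(-100/\epsilon\theta^2)$, and call $m$ *admissible* if $\bar W_m\ge\kappa^2m^{-c}\bar W$. By (18), admissible values satisfy $m\le K^2$ for large $K$. If some admissible $m$ has $m^c\ge\kappa^{-4}$, let $\mathcal M$ consist of one such $m$. Otherwise let $\mathcal M$ consist of all admissible values. Either way, $|\mathcal M|$ is bounded in terms of $\theta$.

Let $\zeta$ be the observation with precisions
$$t_k=\sqrt{\ln K}\;w_k/\bar W_m\qquad(k\in\mathcal K_m,\ m\in\mathcal M),$$
and $t_k=0$ otherwise. By (18), all $t_k\le1$ for large $K$. So we can generate $\zeta$ by adding noise to the base observation, and regard it as part of every $Y_s$.

Given $\zeta$, the field $h_k$ has some mean $y_k$ and standard deviation $a_k$. Its density at zero is $\rho_k=\varphi(y_k/a_k)/a_k$. Since $d_k(m_k)\le a_k$, (17) yields
$$d_k(s)\lesssim s\,m_k^{-0.9}a_k . \tag{19}$$

Call $k$ *regular* if $a_k\ge\theta/10$. Separation makes almost all units regular. For vectors $J_k$ with overlap matrix $G$,
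$$a_k^2=J_k^T\Big(1+\sum_lt_lJ_lJ_l^T\Big)^{-1}J_k .$$
The eigenvectors of $\sum t_lJ_lJ_l^T$ with eigenvalue above $1$ span a space of dimension at most $|\mathcal M|\sqrt{\ln K}$. Every irregular $J_k$ lies within $\theta/4$ of this space, so the projections of these vectors are at least $\theta/2$ apart. By comparing volumes, there are at most $(5/\theta)^{|\mathcal M|\sqrt{\ln K}}=K^{o(1)}$ of them. By (18), their total weight is at most $K^{-0.4}\bar W$.

Let $W=\sum w_k\rho_k$, summed over the regular units, and let $W_m$ be the part coming from $\mathcal K_m$. Always $W_m\le4\bar W_m/\theta$.

A regular unit with $y_k^2\le1/\epsilon$ has $\rho_k\ge2\kappa$. Since $\mathbb Ey_k^2\le1$, such units carry half of the weight with probability $1-O(\epsilon)$. With this probability, then, $W\ge\kappa\bar W$, and in the first case of the definition of $\mathcal M$ also $W_m\ge\kappa\bar W_m$. Call such $\zeta$ *good*.

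For good $\zeta$ we can select $m=m(\zeta)\in\mathcal M$ with
$$W_m\gtrsim m^{-2c}W,\qquad W_m\ge\kappa^6\bar W_m . \tag{20}$$
In the first case, $W_m\ge\kappa^3m^{-c}\bar W\ge\kappa^4m^{-c}W\ge m^{-2c}W$. In the second case take any $m$ with $W_m\gtrsim m^{-c}W$, which exists because $m$ runs over powers of two. Then $\bar W_m\gtrsim\theta\kappa m^{-c}\bar W$, so $m$ is admissible. Therefore $m^c<\kappa^{-4}$ and $W_m\gtrsim\kappa^5\bar W$.

Next we relate $\rho_k$ to $b_k$. If $k$ is regular and $d_k\lesssim\epsilon\theta a_k$, then
$$\mathbb E[e^{-b_k^2/4}|\zeta]\lesssim d_k(\rho_k+\kappa^7),\qquad\gamma(1\le|b_k|\le2\,|\,\zeta)\gtrsim d_k(\rho_k-\kappa^7). \tag{21}$$
Indeed, given $\zeta$ we have $d_kb_k\sim\mathcal N(y_k,a_k^2-d_k^2)$, and the first expectation equals
$$\sqrt2\,d_k(a_k^2+d_k^2)^{-1/2}\exp\big(-y_k^2/2(a_k^2+d_k^2)\big).$$
For $|y_k|\le a_k^2/d_k$, the Gaussian exponents in both quantities differ from $-y_k^2/2a_k^2$ by $O(1)$. For larger $|y_k|$, both $\rho_k$ and the first expectation divided by $d_k$ are $\lesssim\theta^{-1}e^{-a_k^2/4d_k^2}$. This is far below $\kappa^7$ for small $\theta$.

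By (19), the bound (21) applies at $s=s_1$ to all regular units. The irregular units contribute $\lesssim s_1K^{-0.4}\bar W$ to $\mathbb EV$. So $V\le s_1W/\epsilon$ with probability $1-O(\epsilon)$. Setting now
$$T^2=\epsilon^{12}\theta W,$$
it remains to show that
$$\gamma(\zeta\text{ good},\ T\ge1,\ |S|\le T)\lesssim\epsilon . \tag{22}$$

### 4.3 Counting undecided units

Fix $m\in\mathcal M$. From now on $d_k,b_k,\ell_k,R$ refer to the coarser observation $Y_s$ with
$$s=\epsilon^6\theta\,m^{0.1}.$$
For $k\in\mathcal K_m$, (17) and (19) give
$$\ell_k\gtrsim m^{-c},\qquad d_k\lesssim\epsilon^6m^{-0.8}\theta a_k,\qquad w_k/d_k\lesssim m^{5c}/s. \tag{23}$$
Let $\mathcal A$ be the set of regular $k\in\mathcal K_m$ with $1\le|b_k|\le2$, and let $n=|\mathcal A|$. We bound $n$ from below on the event $E_m$ that $\zeta$ is good, $T\ge1$ and $m(\zeta)=m$.

On $E_m$, the sum $n'=\sum_{k\in\mathcal A}w_k/d_k$ satisfies $\mathbb E[n'|\zeta]\gtrsim W_m$, by (20) and (21). The diagonal terms of its conditional variance are $\lesssim(m^{5c}/s)\,\mathbb E[n'|\zeta]$.

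For the other terms, let $\mathsf C$ be the covariance matrix of the $d_kb_k$ given $\zeta$. For $k\ne l$,
$$\mathbb E\big[\operatorname{Cov}(\mathbf 1_{k\in\mathcal A},\mathbf 1_{l\in\mathcal A}|\zeta)_+\big]\le C_\theta\,d_kd_l\,|\mathsf C_{kl}|,$$
where $C_\theta$ depends only on $\theta$. If $|\mathsf C_{kl}|\le\theta^3$, this holds because both variances are at least $\theta^2/200$, so that the bivariate Gaussian density is uniformly Lipschitz in $\mathsf C_{kl}$. Otherwise it follows from separation, since
$$\gamma(k,l\in\mathcal A)\le2\gamma(|h_k|\le4d_k,\ |h_l|\le4d_l)\lesssim d_kd_l/\theta .$$

Further, $0\preceq t^{1/2}\mathsf Ct^{1/2}\preceq1$, because $\mathsf C\preceq\operatorname{Cov}(h|\zeta)$. Hence
$$\sum_{k,l\in\mathcal K_m}t_kt_l\mathsf C_{kl}^2\le\sum_{k\in\mathcal K_m}t_k=\sqrt{\ln K},$$
and by Cauchy–Schwarz $\sum_{k,l\in\mathcal K_m}w_kw_l|\mathsf C_{kl}|\le(\ln K)^{-1/4}\bar W_m^2$. In view of (20), these terms contribute only $o(1)$ to Chebyshev's bound for $n'$.

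The diagonal terms contribute $\lesssim m^{5c}/(sW_m)\lesssim\epsilon^6$ on $E_m$. Therefore
$$n\gtrsim s\,m^{-7c}\,W=\epsilon^{-6}m^{0.1-7c}\,T^2 \tag{24}$$
holds on $E_m$, outside a set of probability $O(\epsilon^6)\gamma(E_m)+o(1)$.

### 4.4 Undecided units hardly interact

Put
$$v_l^2=\sum_{k\in\mathcal A\setminus\{l\}}R_{kl}^2,\qquad\mathcal E=\sum_l(1+|b_l|)\varphi(b_l)\,v_l .$$
The inequality of the Appendix, with (15) and (23), gives
$$\gamma(|S|\le T\,|\,Y_s)\lesssim m^c\big(n^{-1/6}+Tn^{-1/2}+\mathcal E/n\big)\lesssim\epsilon+m^{8c}\frac{\mathcal E}{sW}. \tag{25}$$
The second step holds on the part of $E_m$ where (24) is valid.

By (15) we have $v_l^2\lesssim m^c$, and also $\mathbb E(1+|b_l|)\varphi(b_l)\lesssim d_l\le sw_l$. Since $m\le K^2$ and $W\ge\kappa\bar W$, the irregular $l$ contribute $o(1)$ to the integral of (25) over $E_m$.

Divide the regular units into $O(1/\epsilon)$ classes $\{l:a\le a_l<2a\}$ with $\theta/10\le a\le1$. We claim that the contribution $\mathcal E_a$ of each class satisfies
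$$\mathbb E\,\frac{\mathcal E_a}{sW}\lesssim\epsilon^2m^{-0.1}. \tag{26}$$

Let $\pi_l(\zeta)$ be the probability distribution on the class which is proportional to $w_l\rho_l$. Define a law $\mathbb Q$ as follows. Draw $\zeta$ as usual, then draw $l$ from $\pi(\zeta)$, and then draw all other variables conditionally on $\zeta$ and $h_l=0$.

Given $Y_s$, the density of $h_l$ at zero is $\varphi(b_l)/d_l$. So Bayes' formula reads
$$\mathbb E[\varphi(b_l)f(Y_s)|\zeta]=d_l\rho_l\,\mathbb E[f(Y_s)|\zeta,h_l=0].$$
Using $d_l\le sw_l$, we find
$$\mathbb E\,\frac{\mathcal E_a}{sW}\le\mathbb E_{\mathbb Q}\big[(1+|b_l|)v_l\big]. \tag{27}$$

The crucial point is that the $\pi_l$ vary slowly on average. Express $\zeta$ through a standard Gaussian vector $z$, so that $y_l=u_l^Tz$ with $|u_l|\le1$. Let $\psi=\ln\sum w_l\rho_l$, summed over the class. Differentiation gives
$$\nabla^2\psi=\sum_l\pi_l\big(|\nabla\ln\pi_l|^2-|u_l|^2/a_l^2\big),\qquad z^T\nabla\psi=-\sum_l\pi_ly_l^2/a_l^2,$$
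where $\nabla^2$ is the Laplacian. By Gaussian integration by parts, the two expressions have the same mean. Thus
$$\mathbb E\sum_l\pi_l\big(|\nabla\ln\pi_l|^2+y_l^2/a_l^2\big)\le a^{-2}. \tag{28}$$

Under $\mathbb Q$ and given $\zeta$ and $l$, the variable $b_l=-X_l$ has mean $d_ly_l/a_l^2$ and variance at most $1$. So (19) and (28) give
$$\mathbb E_{\mathbb Q}\,b_l^2\lesssim1+s^2/a^2\lesssim m^{0.2}. \tag{29}$$

Given $l$, and independently of everything else, choose a regular $k\in\mathcal K_m\setminus\{l\}$ with probability $\ell_kR_{kl}^2$. By (15) these probabilities sum to at most $1$. With the remaining probability no $k$ is chosen, and events involving $k$ do not occur. Then
$$\mathbb E_{\mathbb Q}\,v_l^2\lesssim m^c\,\mathbb Q(|b_k|\le2). \tag{30}$$

Let $\Delta_{kl}=(1-G_{kl}^2)^{1/2}\ge\theta$. We show that
$$\mathbb Q(|h_k|\le r\,a\,\Delta_{kl})\lesssim r\qquad(r>0). \tag{31}$$
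For fixed $k,l$, regress $h_k$ on $h_l$ and $z$. This gives $h_k=\beta h_l+\sigma\,e^T(z,z')$, with a unit vector $e$ and a standard Gaussian $z'$ independent of $(h_l,z)$. Here $\sigma^2=\operatorname{Var}(h_k-\beta h_l)\ge\Delta_{kl}^2$.

Under the Gaussian measure weighted by $\pi_l$, the variable $e^T(z,z')$ has density $g\varphi$, where $g(x)=\mathbb E[\pi_l\,|\,e^T(z,z')=x]$. Each $x$ is an endpoint of a unit interval on which $\varphi\ge e^{-1/2}\varphi(x)$. Hence
$$\sup g\varphi\lesssim\int(g+|g'|)\varphi\le\mathbb E(\pi_l+|\nabla\pi_l|).$$
By (28), the sum of the right hand side over $l$ is at most $2/a$. This proves (31).

Since $h_k-G_{kl}h_l$ has variance $\Delta_{kl}^2$, we have $a_k\le a_l+\Delta_{kl}$. Together with $\theta\le\Delta_{kl}$ and $\theta\le10a$, this gives $\theta a_k\lesssim a\Delta_{kl}$. So by (23),
$$d_k\lesssim\epsilon^6m^{-0.8}\,a\,\Delta_{kl}.$$
Conditioned on $X_l=-b_l$, the second moment of $X_k$ is at most $1+b_l^2$. Now use (9), (29) and (31), with $x=\epsilon^{-2}m^{1/3}$:
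$$\mathbb Q(|b_k|\le2)\le\mathbb Q\big(|h_k|\le(2+x)d_k\big)+\mathbb Q(|X_k|>x)\lesssim\epsilon^4m^{-7/15}.$$
Inserting this into (30) and applying Cauchy–Schwarz to (27) proves (26).

Finally, integrate (25) and sum over the disjoint events $E_m$. With the exceptional sets of (24) included, the probability in (22) is
$$\lesssim\epsilon+\epsilon\sum_{m\in\mathcal M}m^{8c-0.1}+o(1)\lesssim\epsilon$$
for $K\ge K_0(\theta)$, because $m$ runs over powers of two. This proves the Proposition and completes the proof of the Theorem.

## 5 Beyond fixed angles?

The limits were taken in the order $N\to\infty$, $K\to\infty$, $\theta\to0$, and both halves of the proof need $K$ to be very large in terms of $\theta$. The Theorem therefore does not give the rate at which the unrestricted capacity grows with $K$. Nor does it give a useful numerical bound for the site symmetric machine.

The lower bound differs from $\log_2(1/\theta)$ by a constant, whereas the upper bound has an error $o(\ln(1/\theta))$. We leave open whether the two party committee is optimal up to an additive constant.

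## Appendix: Anti-concentration of the vote

Let $X\sim\mathcal N(0,R)$ have unit variances, and let $S=\sum_l\operatorname{sgn}(b_l+X_l)$ with fixed $b_l$. Suppose a set $\mathcal A$ of $n\ge1$ indices satisfies $1\le|b_k|\le2$ for $k\in\mathcal A$, and $R_{\mathcal A\mathcal A}\preceq\eta^{-1}$ with $0<\eta\le1$. Define $v_l$ and $\mathcal E$ as in Section 4.4. We show that for every $T\ge0$,
$$\Pr(|S|\le T)\lesssim\eta^{-1}\big(n^{-1/6}+Tn^{-1/2}+\mathcal E/n\big). \tag{32}$$

Fix a smooth nondecreasing $f$ which equals sgn outside $(-1,1)$. Put $f_l(X_l)=f((b_l+X_l)/\omega_l)$ and $\tilde S=\sum_lf_l$. Take $\omega_l=\omega=\frac12n^{-2/3}$ for $l\in\mathcal A$, and take the other $\omega_l$ sufficiently small.

By (12), $\operatorname{Var}(S-\tilde S)\lesssim\omega n/\eta$. So outside probability $O(n^{-1/3}/\eta)$, the event $|S|\le T$ forces $\tilde S$ into a fixed interval $\mathcal I$ of half-length $T'=T+n^{1/3}$.

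Choose a smooth $\phi$ with $|\phi|\le2T'$, $0\le\phi'\le1$, and $\phi'=1$ on $\mathcal I$. With $c_k=-\operatorname{sgn}b_k$, Gaussian integration by parts gives
$$\mathbb E\Big[\phi(\tilde S)\sum_{k\in\mathcal A}c_k(X_k^2-1)\Big]=\mathbb E\Big[\phi'(\tilde S)\Big(D+\sum_lf_l'\,O_l\Big)\Big],$$
where
$$D=\sum_{k\in\mathcal A}f_k'\,c_kX_k,\qquad O_l=\sum_{k\in\mathcal A\setminus\{l\}}R_{kl}c_kX_k .$$
By (12), the left hand side is $\lesssim T'\sqrt{n/\eta}$.

For $k\in\mathcal A$, we have $\frac12\le c_kX_k\le\frac52$ wherever $f_k'\ne0$. Hence $D\ge0$ and $\mathbb ED\gtrsim n$, while (12) gives $\operatorname{Var}D\lesssim n/(\omega\eta)$.

Each $O_l$ is jointly Gaussian with $X_l$ and has variance at most $v_l^2/\eta$. Therefore $\mathbb E[\,|O_l|\mid X_l]\le(1+|X_l|)v_l/\sqrt\eta$, and so $\sum_l\mathbb Ef_l'|O_l|\lesssim\mathcal E/\sqrt\eta$.

Combining these estimates,
$$\Pr(\tilde S\in\mathcal I)\le\Pr\big(D<\tfrac12\mathbb ED\big)+\frac{2\,\mathbb E[\phi'(\tilde S)D]}{\mathbb ED}\lesssim\frac{n^{-1/3}}\eta+\frac{T'}{\sqrt{\eta n}}+\frac{\mathcal E}{n\sqrt\eta},$$
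which proves (32).
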